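# Limits of compact relaxations for validating networks under link failures

Claude

*Autonomous unpublished manuscript*

## Abstract

To learn how congested a network can become after $f$ link failures, an operator can examine every scenario or solve a much smaller convex relaxation. Chang, Rao and Tawarmalani proposed a relaxation based on the Reformulation-Linearization Technique (RLT) and asked whether it is always exact. It is not. For every $f\ge2$, the RLT hierarchy has an unbounded gap at level $f-1$ on a directed network with two link capacities, and it is exact at level $f$.

We then consider all linear and semidefinite relaxations in which demands enter only the objective. Suppose each of $K$ commodities can use only a bounded number of links. For every fixed integer $r\ge1$, the best worst-case gap achievable at size $O(K^r)$ is
$$\Big(1+\frac{(r-1)^{r-1}}{r^r}+o(1)\Big)^f\qquad(f\to\infty).$$
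The lower bound holds for flexible routing in directed networks and for tunnels in symmetric networks. A new linear program matches it. When tunnels may be long, we construct symmetric $n$-link networks on which every such relaxation of size $n^{f-\varepsilon}$ is off by a power of $n$.

## 1 Introduction

Wide-area networks are expected to carry their traffic even when several links are down. A network with $n$ links can lose $f$ of them in $\binom nf$ ways, and each way poses its own routing problem. Validation tools therefore replace enumeration by one convex program that bounds the worst maximum link utilization (MLU).

Chang, Rao and Tawarmalani [5] obtained such a program from the first level of RLT [15]. It matched the true worst case in all their experiments with failures, and they left open whether it always does. Behind this lies a broader question: how accurate can a program of a given size be? This paper gives three answers.

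First, RLT offers no worst-case guarantee until it has a variable for every scenario. With two failures, a five-node directed network already makes the gap of the program in [5] unbounded. With three failures, symmetric networks do so as well (§3).

Second, we determine the best trade-off between size and accuracy when each commodity can use a bounded number of links, as with a few short tunnels. Let
$$\beta_r=1+\frac{(r-1)^{r-1}}{r^r},\qquad\text{so that}\qquad \beta_1=2,\quad\beta_2=\tfrac54,\quad\beta_3=\tfrac{31}{27}.$$
For $K$ commodities, a linear program (LP) of size $O(K^r)$ achieves gap $(\beta_r+o(1))^f$. No LP or semidefinite program (SDP) of that size achieves a smaller base (§4.2, §4.3).

Third, with long tunnels, even a gap that depends only on $f$ requires size $n^{f-o(1)}$. This is essentially the number of scenarios (§4.4).

The last two results fix $f$ and let the network grow. They concern relaxations whose feasible region may depend on everything except the demand. All our examples use links of very different capacities.

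## 2 Formalizing the limits of validation

### 2.1 The validation problem

A network has directed links with capacities $c_e>0$. It is *symmetric* if every link has a reverse link of equal capacity. There are $K$ commodities, each with a set of allowed paths. Multi-commodity flow (MCF) routing allows all paths from source to destination, and tunnel routing allows a given list. We assume that every commodity retains an allowed path after any $f$ failures.

The *footprint* $E_j$ of commodity $j$ is the set of links on its allowed paths.

Let $U(F,d)$ be the least MLU for demand $d\in\mathbb R_+^K$ when the links in $F$ fail. Validation asks for $U^*(d)=\max_{|F|\le f}U(F,d)$. By LP duality,
$$U(F,d)=\max\Big\{\sum_j d_j\,\mathrm{dist}_{\lambda,F}(j)\;:\;\lambda\ge0,\ \sum_e c_e\lambda_e\le1\Big\},\tag{1}$$
where $\mathrm{dist}_{\lambda,F}(j)$ is the least $\lambda$-length of an allowed path of $j$ that avoids $F$. We write $d(J)=\sum_{j\in J}d_j$.

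### 2.2 The RLT hierarchy

For MCF routing, Proposition 1 of [5] shows that $U^*(d)$ is the maximum of $\sum d_{iz}v_{iz}$ subject to
$$v_{ij}+v_{jz}-v_{iz}\ge0\quad\text{for links }\langle i,j\rangle\text{ and nodes }z,\qquad v\ge0,\qquad v_{zz}=0,\tag{2}$$
$$\sum_e c_ev_e(1-x_e)=1,\qquad\sum_e x_e=f,\qquad x_e^2=x_e.\tag{3}$$
Here $x_e$ indicates that link $e$ fails. The expressions $x_e$ and $1-x_e$ are called *bound factors*.

**Level $\ell$.** This relaxation optimizes over linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most $\ell+1$, with $\tilde{\mathbb E}1=1$. The functional must vanish on multiples of the equations. It must be nonnegative on every product of at most $\ell+1$ terms, each a bound factor or the left side of an inequality in (2).

**The LP of [5].** This program, which we call (L), uses part of level one. It multiplies each inequality in (2) by each bound factor, and $\sum x_e=f$ by each variable $v_{iz}$.

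### 2.3 General relaxations

A *set of size $R$* is a set $Q=\{\pi(z):A(z)\succeq0\}\subseteq\mathbb R^K$, where $\pi$ and $A$ are affine and $A(z)$ is a symmetric $R\times R$ matrix. An LP with $R$ inequalities is the case of diagonal $A$.

Put $U_Q(d)=\sup_{y\in Q}\langle d,y\rangle$. We call $Q$ a *relaxation* if $U_Q(d)\ge U^*(d)$ for all $d\ge0$. Its *gap* is the supremum of $U_Q(d)/U^*(d)$ over nonzero $d\ge0$.

Every RLT level is a relaxation in this sense. The set $Q$ may be tailored to the topology, capacities and tunnels, and it need not be efficiently constructible.

## 3 Finding where RLT becomes exact

**Proposition 1.** *Level $f$ is always exact. For every $f\ge2$, level $f-1$ has an unbounded gap on a fixed directed graph with $f^2+1$ nodes, one commodity, and capacities $1$ and $\eta$, as $\eta\to0$. The graph stays strongly connected after any $f$ failures.*

The example has $f+1$ disjoint paths of capacity 1, so one of them always survives. However, a product of $f$ constraints can examine only $f$ paths, and any $f$ paths can fail together. All proofs are in the Appendix.

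For $f=2$ and $\eta=10^{-3}$, the true MLU is at most 1 while (L) reports more than 10. This settles the question of [5]. Their experiments use symmetric networks, so we treat these too.

**Proposition 2.** *For every $f\ge3$, (L) has an unbounded gap on symmetric networks with one commodity and two capacities that stay connected after any $f$ failures. This holds whether a failure removes one direction of a link or both.*

## 4 Trading size for accuracy

### 4.1 Fooling an arbitrary relaxation

In our remaining examples, each scenario forces a set $J$ of commodities onto a bottleneck. Under a sparse random demand, every such set contains few active commodities. The next lemma shows that a small relaxation cannot certify this if the sets are well spread.

**Lemma 1.** *Let $J$ be a random $m$-element subset of $[K]$. Suppose an integer $w\ge1$ and reals $\theta,b>0$ satisfy*
$$\Pr[\,|T\cap J|\ge w\,]\le\theta|T|^b\qquad\text{for all }T\subseteq[K].$$
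*Let $Q$ have size $R$, with $U_Q(d)\ge d(J)$ for all $d\ge0$ and all possible $J$. For $0<p\le\frac12$, put*
$$M=(1+m/p)^{2w},\qquad R'=R+K+1,\qquad s=\lceil2M\log_2(96R'M^2)\rceil,$$
*and assume*
$$1152\,M^2R'\,\theta\,(2ws)^b\le1.\tag{4}$$
*If $d$ has independent Bernoulli$(p)$ entries, then $U_Q(d)\ge m/5$ with probability at least $1/(32M)$.*

The proof adapts the method of Lee, Raghavendra and Steurer [9]. What matters for us is that (4) is linear in $R'$ up to logarithms. Losing a constant factor in the exponent of the size would change the base $\beta_r$.

### 4.2 A lower bound for bounded footprints

**Proposition 3.** *Fix integers $r,f\ge1$. For infinitely many $K$, there is a directed network with MCF routing, $K$ commodities and footprints of size at most $9f$, on which every relaxation of size at most $K^{r+1/(2f)}$ has gap at least*
$$\frac{\beta_r^{\,f}}{160(f+2)^3}.$$
*The same holds for a symmetric network with tunnel routing.*

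Each commodity relies on its own set of $k$ hub links. Failing $f$ hubs can displace $\binom fk$ commodities. A program of size $K^r$ can in effect inspect only $rk$ hubs at a time, which accounts for $\binom{rk}k$ commodities. The base $\beta_r$ comes from maximizing the ratio over $k$. Because of its denominator, the bound is informative only for large $f$.

### 4.3 A matching linear program

**Proposition 4.** *Fix integers $r,f,L\ge1$. Every network with $K$ commodities and footprints of size at most $L$ has an LP relaxation of size $O_{f,L}(K^r)$ and gap at most $\rho_r(f)$. Here $\rho_1(f)=2^f$, and $\rho_r(f)\le(\beta_r+o(1))^f$ for fixed $r$ as $f\to\infty$. The gap bound does not depend on $L$.*

The LP checks a list of partial failure scenarios, each against a subset of the commodities. We give every scenario a price, so that few scenarios are cheap. Given the worst failure set, we then guess its links one at a time, hoping for a cheap subset that includes every failure affecting a typical commodity. This leads to the following game.

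**A guessing game.** An opponent fixes rules $\tau_i=\tau_i(\sigma_1,\dots,\sigma_{i-1})\in\{0,1\}$ for $i\le f$. A string $\sigma\in\{0,1\}^f$ *wins* if, for every $i$,
$$\sigma_i\ge\tau_i\qquad\text{and}\qquad\sigma_1+\dots+\sigma_i\le r(\tau_1+\dots+\tau_i).\tag{5}$$

**Lemma 2.** *There is a distribution $\nu$ on $\{0,1\}^f$ that wins against every opponent with probability at least $1/\rho_r(f)$, with $\rho_r(f)$ as in Proposition 4.*

Propositions 3 and 4 together show that $\beta_r$ is the optimal base, and that SDPs do not improve on LPs in this respect. The constant hidden in the size of our LP is large, and we make no claim that it is practical.

### 4.4 Long tunnels

Under tunnel routing, the footprint assumption in Proposition 4 cannot be dropped.

**Proposition 5.** *Fix $f\ge2$ and $0<\varepsilon<1$. For infinitely many $n$, there is a symmetric network with $n$ links, at most $n$ commodities and $f+1$ link-disjoint tunnels per commodity, on which every relaxation of size at most $n^{f-\varepsilon}$ has gap at least $n^{\varepsilon/(50f^2)}$.*

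Unlike Proposition 3, this bound is informative for two or three failures, provided the network is large.

## 5 Related work

R3 [16] and FFC [12] obtain tractable guarantees by restricting the response to failures. The framework of [5] allows optimal rerouting, and PCF [7] develops more flexible tunnel mechanisms. FERN [11] learns a short list of critical scenarios. We know of no earlier lower bound on arbitrary convex relaxations for validation under failures.

With one commodity, MCF validation is network flow interdiction, whose hardness is studied in [6]. NP-hardness already implies that (L) is not always exact when $f$ is part of the input, unless P = NP. It says nothing about fixed $f$, where enumeration takes polynomial time. Hardness under uncertain demands is studied in [1].

The networks of Proposition 3 encode the densest $f$-subhypergraph problem. That problem has a trivial $2^f$-approximation. Manurangsi, Rubinstein and Schramm [13] exclude ratio $2^{o(f)}$ in fixed-parameter time under a strong planted clique hypothesis. Their result covers all algorithms. Ours covers convex relaxations, is unconditional, and identifies the base at each size $K^r$. Proposition 5 is similar in spirit to Lin's gap for set intersection [10]. The counting in Proposition 4 is in the spirit of size bounds for joins [2].

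Lemma 1 takes its two main steps, low-degree approximation and degree reduction, from [9]. Its signed weights are the truncated likelihood ratios of pseudo-calibration [3], and planted distributions were used for LP size bounds in [4]. Kothari and Lin [8] and Pelleriti and Pokutta [14] recently proved nearly exponential and exponential SDP bounds for problems such as constraint satisfaction. Their applications concern constant gaps and do not determine the constant in the exponent of the size. Our results need growing gaps and that constant.

## 6 Conclusions

We have shown that the RLT hierarchy for failures jumps from an unbounded gap to exactness at level $f$. For bounded footprints, we have found the optimal exponential rate of the gap at every size $K^r$ with integer $r$. For long tunnels, we have shown that accurate relaxations need size close to the number of scenarios.

Two cases of MCF routing remain unresolved here. Our bounds on arbitrary relaxations do not cover symmetric networks, and our upper bound does not cover large footprints.

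## A Appendix

### Proof of Proposition 1

**Exactness.** For a set $S$ of at most $f$ links, let $v^S=\tilde{\mathbb E}[v\prod_{e\in S}x_e]$. For $|S|<f$, the equations give $(f-|S|)v^S=\sum_{e\notin S}v^{S\cup\{e\}}$. By downward induction, $v^S=\sum_{F\supseteq S,\,|F|=f}v^F$.

Each $v^F$ satisfies (2), so weak duality gives
$$\langle d,v^F\rangle\le U^*(d)\sum_{e\notin F}c_ev^F_e.$$
Summing over $F$ and using the first equation of (3) gives $\langle d,v^\emptyset\rangle\le U^*(d)$.

**The network.** Join $s$ to $t$ by internally disjoint directed paths $P_0,\dots,P_f$, each made of $f$ *thick* links of capacity 1. The demand is one unit from $s$ to $t$, so $U^*\le1$.

Call a pair $(i,j)$ of distinct nodes *forward* if thick links lead from $i$ to $j$. Give every other ordered pair a *thin* link of capacity $\eta$, and let $n_0$ be the number of thin links.

An internal node has $f+1$ disjoint thin paths to $s$: one direct, and one through each other $P_a$. It likewise has $f+1$ disjoint thin paths from $t$. Strong connectivity therefore survives $f$ failures.

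**The functional.** Fix $\Lambda>0$. Let $H=1/(\eta n_0(f+1))$, with $\eta$ small enough that $H\ge\Lambda$. Let $x$ indicate a uniformly random set of $f$ thick links, and define $v$ as follows:

- $v_{st}=\Lambda$.
- For any other forward pair, $v_{ij}$ is $H$ times the number of failures on the thick path from $i$ to $j$.
- For all remaining pairs of distinct nodes, $v_{ij}=(f+1)H$.

Let $\tilde{\mathbb E}$ be the expectation over this random point. All equations hold at every outcome, and the objective is $\Lambda$.

Consider $v_{ij}+v_{jz}-v_{iz}$ for distinct $i,j,z$. If $(i,j)$ and $(j,z)$ are both forward, it is zero unless $(i,z)=(s,t)$. In that case it equals
$$g_a=H\sum_{e\in P_a}x_e-\Lambda$$
for the path $P_a$ containing $j$. If one of the two pairs is not forward, the expression is $(f+1)H-v_{iz}$ plus another coordinate of $v$. This is a nonnegative combination of 1 and bound factors, because paths have only $f$ links. The same holds for each coordinate of $v$, which covers the remaining inequalities in (2).

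It thus suffices to show $\mathbb E[T\,g_{a_1}\cdots g_{a_q}]\ge0$, where $T$ is a product of at most $f-q$ bound factors. We may assume that $q\ge1$ and that $T$ is not always zero.

The product $T$ forbids fewer than $f$ failures, so each path has a link that may fail. It requires at most $f-q$ failures. Hence some outcome has $T=1$ and a failure on each of $P_{a_1},\dots,P_{a_q}$. The expectation is therefore a polynomial in $H$ with a positive leading coefficient. There are finitely many such polynomials, so all are positive for small $\eta$. Since $\Lambda$ was arbitrary, the gap is unbounded.

For (L) with $f=2$, conditioning on one bound factor leaves at least $2/5$ expected failures on each path. As $n_0=13$, we may take $\Lambda=2H/5=2/(195\eta)$. ∎

### Proof of Proposition 2

Thick and thin edges have capacities 1 and $\eta$ in both directions. The demand is one unit from $s$ to $t$. Both networks below have $f+1$ disjoint thick paths and are $(f+1)$-edge-connected.

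We again use a random point with $v_{st}=\Lambda$, and with $v_e(1-x_e)=0$ on thick links. Thin links never fail, and they contribute a positive constant times $\eta H$ to the expectation of the first equation in (3). That equation fixes $H$, and $H\to\infty$ as $\eta\to0$.

**One direction fails.** Take thick paths $s,a_i,t$ for $0\le i\le f$, and a thin clique on the $a_i$. Fail $f$ uniformly random thick directed links. For a middle node $a$, put $O_a=x_{as}x_{at}$ and $I_a=x_{sa}x_{ta}$. Put $O=I=0$ at $s$ and $t$.

Set $v_{ij}=H(O_i+I_j)$ for $i\ne j$, except that $v_{st}=\Lambda$. The only expressions in (2) that can be negative are
$$v_{sa}+v_{at}-v_{st}=H(I_a+O_a)-\Lambda.$$
Since $f\ge3$, every bound factor $g$ that is not always zero has $\mathbb E[g(I_a+O_a)]>0$. So (L) is satisfied for large $H$.

**Both directions fail.** Take thick paths $s,a_i,b_i,c_i,t$ for $0\le i\le f$, whose first three edges are $e_{i1},e_{i2},e_{i3}$. Add thin cliques on the $a_i$, on the $b_i$ and on the $c_i$. Fail $f$ uniformly random edges among the $3f+3$ named ones.

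Let $C$ range over the sets $\{a_i\}$, $\{b_i\}$ and $\{a_i,b_i\}$. Let $y_C$ indicate that both thick edges leaving $C$ fail. Let $\delta(u,z)$ be the sum of $y_C$ over the sets containing exactly one of $u,z$. Define
$$v_{uz}=H\delta(u,z)\quad(z\ne t),\qquad v_{ut}=\frac H2\sum_{C\ni u}y_C+\phi(u),$$
where $\phi(s)=\phi(a_i)=\Lambda$, $\ \phi(b_i)=\Lambda\frac{3f+2}{f}x_{e_{i3}}$, and $\phi=0$ elsewhere.

Every link has length $H\delta$, and $\delta$ satisfies the triangle inequality. So (2) always holds for $z\ne t$. For $z=t$ and a link $\langle u,u'\rangle$, its left side is at least
$$\tfrac H2\,\delta(u,u')+\phi(u')-\phi(u).$$

This is zero for links among the $c_i$ and $t$. For any other link and any bound factor $g$ that is not always zero, $f\ge3$ gives $\mathbb E[g\,\delta(u,u')]>0$, with one exception: the link is a named edge $e$ and $g=1-x_e$.

In the exceptional case, $\mathbb E[g(\phi(u')-\phi(u))]=0$. This is immediate for $e_{i1}$ and $e_{i3}$. For $e_{i2}$ it follows from $\Pr[x_{e_{i3}}=1\mid x_{e_{i2}}=0]=f/(3f+2)$. So (L) is satisfied for large $H$. ∎

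### Proof of Lemma 1

We build a point of $Q$ as a signed average of points that represent the sets $J$.

**Representatives.** Let $\xi=1/(20K)$. By separation, $\mathbf 1_J$ lies in the closure of $Q-\mathbb R_+^K$. So some $z_J$ has $A(z_J)\succeq0$ and $\pi(z_J)\ge\mathbf 1_J-\xi\mathbf 1$. Let $B_J\succeq0$ be the block-diagonal matrix of order $R'$ with blocks
$$A(z_J),\qquad\mathrm{diag}\big(\pi(z_J)-\mathbf 1_J+\xi\mathbf 1\big),\qquad1.$$

Put $\bar B=\mathbb E B_J$ and work on its range, which contains the range of every $B_J$. The matrices $\tilde B_J=\bar B^{-1/2}B_J\bar B^{-1/2}$ have mean $I$.

Call $J$ *good* if $\mathrm{Tr}\,\tilde B_J\le2R'$. By Markov's inequality this has probability at least $1/2$. Let $C_J=\tilde B_J^{1/2}$ for good $J$, and $C_J=0$ otherwise. Then $\mathbb E C_J^2\preceq I$ and $\|C_J\|^2\le2R'$.

**Signed weights.** The functions $\chi_T(d)=\prod_{j\in T}(d_j-p)/\sqrt{p(1-p)}$ are orthonormal. Put
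$$D_J(d)=\sum_{T\subseteq J,\ |T|\le2w}\chi_T(\mathbf 1)\chi_T(d)=\sum_{T\subseteq J,\ |T|\le2w}\ \prod_{j\in T}\Big(\frac{d_j}p-1\Big).$$
Then $|D_J|\le M$. If $g$ has degree at most $2w$ in the coordinates of $J$, orthonormality gives
$$\mathbb E_d[D_J\,g]=\mathbb E_d[\,g\mid d_j=1\text{ for all }j\in J\,].\tag{6}$$

Let $\Phi(d)=\mathbb E_J[D_J(d)C_J^2]$. Its eigenvalues lie in $[-M,M]$.

**The matrix $\Phi$ is rarely very negative.** The matrix polynomial $P(d)=(I-\Phi(d)/M)^s$ has degree at most $2ws$. Write $P=\sum_TP_T\chi_T$ and
$$Z=\mathbb E\,\mathrm{Tr}\,P^2=\sum_T\|P_T\|_F^2.$$
Let $P_J'$ collect the terms with $|T\cap J|\ge w$. We have $\mathbb E_{J,d}\|C_JP\|_F^2\le Z$. By the spread assumption and (4),
$$\mathbb E_{J,d}\|C_JP'_J\|_F^2\le2R'\theta(2ws)^bZ\le\frac Z{(24M)^2}.$$

The function $\|C_J(P-P'_J)\|_F^2$ is nonnegative and has degree less than $2w$ in the coordinates of $J$. By (6), its product with $D_J$ has nonnegative mean. Also,
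$$\|C_JP\|_F^2=\|C_J(P-P'_J)\|_F^2+2\langle C_JP,C_JP'_J\rangle-\|C_JP'_J\|_F^2.$$
Cauchy–Schwarz now gives
$$\mathbb E\,\mathrm{Tr}(\Phi P^2)=\mathbb E_{J,d}\big[D_J\|C_JP\|_F^2\big]\ge-M\cdot\frac{3Z}{24M}=-\frac Z8.$$

Hence $\mathbb E\sum_\mu(\mu+\frac18)(1-\mu/M)^{2s}\ge0$, where $\mu$ ranges over the at most $R'$ eigenvalues of $\Phi(d)$. Every term is at most $\frac{9M}8(1+\frac1{8M})^{2s}$. A term with $\mu<-\frac12$ is at most $-\frac38(1+\frac1{2M})^{2s}$. Since $1+\frac1{2M}\ge(1+\frac1{3M})(1+\frac1{8M})$, we obtain
$$\Pr\big[\Phi\not\succeq-\tfrac12I\big]\le3R'M\Big(1+\frac1{3M}\Big)^{-2s}\le\frac1{32M}.$$

**The point.** Let $\alpha_J=1+D_J(d)\mathbf 1[J\text{ good}]$ and $X(d)=\mathbb E_J[\alpha_J(d(J)-m/4)]$. By (6),
$$\mathbb E X\ge-\frac m4+\frac12\cdot\frac{3m}4=\frac m8.$$
As $X\le2Mm$, we have $\Pr[X>0]\ge1/(16M)$. So with probability at least $1/(32M)$, both $X>0$ and $\Phi\succeq-I/2$.

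For such $d$,
$$\mathbb E_J[\alpha_JB_J]=\bar B^{1/2}(I+\Phi)\bar B^{1/2}\succeq\bar B/2.$$
The last block gives $\bar\alpha:=\mathbb E_J\alpha_J\ge1/2$. Put $z=\mathbb E_J[\alpha_Jz_J]/\bar\alpha$. The first block gives $A(z)\succeq0$. The second block and $X>0$ give
$$\langle d,\pi(z)\rangle\ge\frac{\mathbb E_J[\alpha_Jd(J)]}{\bar\alpha}-\xi K>\frac m4-\frac1{20}\ge\frac m5.\qquad∎$$

### Proof of Proposition 3

**Choosing $k$.** Every gap is at least 1, so we may assume $\beta_r^f>f+1$. Put $y=\beta_r-1$. Binomial probabilities are at most 1, so $\binom{rk}ky^k\le1$. Since $\sum_k\binom fky^k=\beta_r^f$, some $k$ satisfies
$$\binom fk\Big/\binom{rk}k\ \ge\ \frac{\beta_r^f}{f+1}>1.\tag{7}$$
In particular $k\ge1$ and $t:=rk<f$.

**The network.** Let $N$ be large and $K=\binom Nk$. Take node-disjoint links called *hubs*: $N$ primary hubs of capacity $K$, and $2f$ backup hubs of capacity $1/f$.

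Each $k$-set of primary hubs defines a commodity with its own source and destination. The source has links to the tails of these $k$ hubs and of all backup hubs. The heads of the same hubs have links to the destination. These access links have capacity $K$. Every route has three links, and footprints have size $3(k+2f)\le9f$.

Adding reverse links and declaring the same routes to be tunnels gives the symmetric version. The argument below applies to both.

For an $f$-set $S$ of primary hubs, let $J(S)$ be the set of commodities whose primary hubs all lie in $S$. Put $\Gamma(d)=\max_Sd(J(S))$. We claim
$$\Gamma(d)/2\le U^*(d)\le\Gamma(d).$$
For the left inequality, fail $S$ and note that the total backup capacity is 2. For the right inequality, treat a failed access link as a failure of its hub. Split each commodity that has lost all its primary hubs evenly over $f$ surviving backups. Route every other commodity on a surviving primary hub. Backups then have utilization at most $\Gamma(d)$, and other links at most $\max_jd_j\le\Gamma(d)$.

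**Applying Lemma 1.** Let $Q$ be a relaxation of size $R\le K^{r+1/(2f)}\le N^{t+1/2}$. Apply the lemma to $2Q$, with $J=J(S)$ for uniform $S$, $m=\binom fk$ and $w=\binom tk+1$.

If $|T\cap J|\ge w$, then $S$ contains at least $t+1$ of the at most $k|T|$ primary hubs used by $T$. So we may take $b=t+1$ and $\theta=(kf/N)^{t+1}$.

Let $p=N^{-\gamma}$ with $\gamma=1/(8w(t+3))$. Then $M^{t+3}=O(N^{1/4})$, and the left side of (4) is $O(N^{-1/4}\log^{t+1}N)$. For large $N$, we get $U_Q(d)\ge m/10$ with probability $\Omega(N^{-1/4})$.

On the other hand, for the integer $h=(f+1)/\gamma$,
$$\Pr[\Gamma(d)\ge h]\le N^f2^mp^h=O(1/N).$$
Some demand therefore has both $U_Q(d)\ge m/10$ and $U^*(d)\le h$. The gap is at least
$$\frac m{80w(t+3)(f+1)}\ \ge\ \frac{\binom fk}{160(f+2)^2\binom{rk}k},$$
and (7) completes the proof. ∎

### Proof of Lemma 2

For $r=1$, exactly one string wins, and we take $\nu$ uniform. Now let $r\ge2$, fix $\delta>0$, and put $\gamma=\ln\beta_r+\delta$.

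**One step.** For $q\in[0,1]$, define
$$p=\frac q{r-1+q},\qquad u=rp=p+(1-p)q,\qquad\hat u(q)=e^{-\delta}u+\frac{1-e^{-\delta}}2.$$
Let $A_1(q)=\ln(1/\hat u)$ and $A_0(q)=\mathrm{KL}(q\,\|\,\hat u)$, the divergence between Bernoulli distributions.

Consider a bit $\tau\sim\text{Bernoulli}(p)$, and a bit $\sigma$ that is 1 if $\tau=1$ and is Bernoulli$(q)$ otherwise. With $h$ the binary entropy in nats, their mutual information is
$$h(p)-u\,h(1/r)=h(p)+p\ln(\beta_r-1)\le\ln\beta_r.$$
It also equals $p\ln(1/u)+(1-p)\mathrm{KL}(q\,\|\,u)$. Since $\hat u\ge e^{-\delta}u$ and $1-\hat u\ge e^{-\delta}(1-u)$, it follows that $pA_1+(1-p)A_0\le\gamma$.

Put $\psi(q)=(A_1(q)-\gamma)/(r-1)$. Using $p(r-1)=(1-p)q$, we obtain
$$A_1(q)=\gamma+(r-1)\psi(q),\qquad A_0(q)\le\gamma-q\,\psi(q).\tag{8}$$
The function $\psi$ is continuous on $[0,1]$, and $\psi(1)<0$ because $A_1(1)\le\delta$.

**The distribution.** Choose an integer $a$ such that $|q-q'|\le r/a$ implies $|\psi(q)-\psi(q')|\le\delta/r$. Choose an integer $b\ge\ln(a+1)/\delta$.

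Split the positions into blocks of length $b$, the last possibly shorter. In each block, $\nu$ picks $q$ uniformly from $\{0,1/a,\dots,1\}$ and draws independent Bernoulli$(\hat u(q))$ bits.

**An informed player.** We compare $\nu$ with a player who knows the opponent. Her *credit* is $C=\sum(r\tau_i-\sigma_i)$ over the steps so far. At the start of a block she sets $q=\min(1,\lfloor C/b\rfloor/a)$. Within the block she plays 1 if $\tau_i=1$, and Bernoulli$(q)$ otherwise.

Her credit can fall only in a block that starts with $C\ge b$, and it falls by at most 1 per step. So she always wins. Let $\nu'$ be the distribution of her string. By Jensen's inequality,
$$\nu(\text{win})\ge\mathbb E_{\nu'}[\nu/\nu']\ge e^{-\mathrm{KL}(\nu'\|\nu)}.$$

Bound $\nu(\sigma)$ from below by the term in which $\nu$ picks her values of $q$. This shows that $\mathrm{KL}(\nu'\|\nu)$ is at most $\lceil f/b\rceil\ln(a+1)$ plus the expected sum of $A_{\tau_i}(q)$ over all steps. By (8), each summand is at most $\gamma$ plus $\psi(q)$ times the conditional expected change in credit.

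Define
$$\Psi(C)=\int_0^C\psi\big(\min(1,y/(ab))\big)\,dy.$$
Since $\psi(1)<0$, we have $\Psi\le ab\max|\psi|$. Throughout a block, $\min(1,C/(ab))$ stays within $r/a$ of $q$. A step changes $C$ by at most $r$. So $\psi(q)$ times the change in $C$ is within $\delta$ of the change in $\Psi$.

Summing over the steps gives
$$\mathrm{KL}(\nu'\|\nu)\le f(\ln\beta_r+3\delta)+O_{r,\delta}(1).$$
As $\delta$ was arbitrary, the lemma follows. ∎

### Proof of Proposition 4

Discard links that lie in no footprint. For a set $A$ of links, let $K_A$ be the number of commodities whose footprint contains $A$. Thus $K_\emptyset=K$.

**Prices.** For $e\notin S$, put
$$\Delta(e\mid S)=\min\Big\{\ln\frac{K_A}{K_{A\cup\{e\}}}\;:\;A\subseteq S,\ K_{A\cup\{e\}}>0\Big\}.$$
This is nonnegative and does not increase as $S$ grows. The *price* of a sequence of distinct links is $\sum_i\Delta(e_i\mid\{e_1,\dots,e_{i-1}\})$.

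Since $\sum_eK_{A\cup\{e\}}\le LK_A$, we have $\sum_{e\notin S}\exp(-\Delta(e\mid S))\le2^{|S|}L$. Summing over all sequences of length at most $f$ gives
$$\sum\exp(-\text{price})\le(f+1)(2^fL)^f.\tag{9}$$

For $|S|\le f$, call $(S,j)$ *admissible* if some ordering of $S$ has price at most $r\ln(K/K_T)$, where $T=S\cap E_j$. A given ordering and a given $T$ satisfying this inequality account for at most
$$K_T\le K_T^{\,r}\le K^r\exp(-\text{price})$$
commodities. There are at most $2^f$ choices of $T$ for each ordering. By (9), there are $O_{f,L}(K^r)$ admissible pairs.

**The LP.** Let $d^S$ keep the demands of those $j$ for which $(S,j)$ is admissible. Put $U_0(d)=\max_SU(S,d^S)$, so that $U_0\le U^*$.

By (1), $U_0(d)$ is the maximum of $\sum d_jy^S_j$, summed over admissible pairs, subject to
$$0\le y^S_j\le\mathrm{dist}_{\lambda^S,S}(j),\qquad\lambda^S\ge0,\qquad\sum_S\sum_ec_e\lambda^S_e\le1.$$
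The lengths $\lambda^S$ are needed only on the footprints of commodities admissible with $S$. Each admissible pair thus contributes $O_L(1)$ linear inequalities.

Write $\rho=\rho_r(f)$, and let $Q$ be the set of vectors $\rho\sum_Sy^S$. Then $U_Q=\rho U_0$, and it remains to prove $\rho U_0\ge U^*$.

**Accuracy.** Let $F$ and $\lambda$ attain $U^*(d)$ in (1). Draw $\sigma$ from Lemma 2, and build $S\subseteq F$ starting from the empty set. At step $i\le|F|$, take the unprocessed link $e_i\in F$ with the largest $\Delta(e_i\mid S)$, breaking ties in a fixed way. Call this value $\Delta_i$, and add $e_i$ to $S$ if $\sigma_i=1$. By monotonicity, $\Delta_1\ge\Delta_2\ge\dots\ge0$.

Fix a commodity $j$ and let $T=F\cap E_j$. Put $\tau_i=\mathbf 1[e_i\in T]$, and $\tau_i=0$ for $i>|F|$. Each $\tau_i$ depends only on earlier bits, so (5) holds with probability at least $1/\rho$. When it holds, $T\subseteq S$ and
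$$\text{price}=\sum_i\sigma_i\Delta_i\ \le\ r\sum_i\tau_i\Delta_i\ \le\ r\ln(K/K_T).$$
The first inequality is summation by parts. For the second, bound each $\Delta_i$ with $e_i\in T$ by taking $A$ to be the earlier links of $T$. These bounds telescope.

So $(S,j)$ is admissible. Moreover $S\cap E_j=F\cap E_j$, which gives $\mathrm{dist}_{\lambda,S}(j)=\mathrm{dist}_{\lambda,F}(j)$. The distribution of $S$ does not depend on $j$, so (1) yields
$$U_0(d)\ge\mathbb E\,U(S,d^S)\ge\frac1\rho\sum_jd_j\,\mathrm{dist}_{\lambda,F}(j)=\frac{U^*(d)}\rho.\qquad∎$$

### Proof of Proposition 5

For a large integer $W$, put
$$w=f+2,\qquad\gamma=\frac{f\varepsilon}{5w(w+2)},\qquad m=\lceil W^\gamma\rceil,\qquad K=2mW^f\le W^{f+1}.$$

**The network.** Take $f$ disjoint chains. Each consists of $K/W$ consecutive bundles of $W$ parallel links, which can be subdivided if a simple graph is wanted. Add one backup link of capacity 1.

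Each of $K$ commodities has its own source and destination, joined by private access links to the ends of every chain and of the backup link. All links except the backup have capacity $K$. Add all reverse links, so that $n=\Theta(K)$.

Each commodity has one tunnel through the backup link and one *primary* tunnel along each chain. A primary tunnel uses an independent, uniformly random link of each bundle.

A *transversal* $F$ consists of one forward link from each chain. Let $J(F)$ be the set of commodities whose primary tunnels it all hits.

A commodity loses all its primary tunnels only if all $f$ failures lie on them, in which case its backup survives. If one of these failures is an access link, no other commodity loses all its primary tunnels. Therefore
$$\max_Fd(J(F))\ \le\ U^*(d)\ \le\ \max\Big\{\max_jd_j,\ \max_Fd(J(F))\Big\},\tag{10}$$
where $F$ ranges over the $K^f$ transversals.

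**Fixing the tunnels.** Let $C=(f+1)w+1$. With probability tending to 1, the following both hold.

1. Every transversal has $m\le|J(F)|\le3m$. Indeed, $|J(F)|$ is binomial with mean $2m$, so Chernoff's bound limits the failure probability to $2K^fe^{-m/6}$.
2. No $w$ commodities share $C$ links of one chain. The failure probability is at most $fK^w(K/W)^CW^{-(w-1)C}\le f/W$.

Fix tunnels with both properties.

**Applying Lemma 1.** For each transversal choose an $m$-subset of $J(F)$, and let $J$ be the subset chosen for a uniform transversal. By the second property, we may take $b=w$ and $\theta=(C/K)^f$.

Let $p=1/m$. Then $M^{w+2}=O(K^{4\varepsilon/5})$. For a relaxation of size at most $n^{f-\varepsilon}$, the left side of (4) is $O(K^{-\varepsilon/5}\log^wK)$. For large $W$, we get $U_Q(d)\ge m/5$ with probability $\Omega(1/K)$.

Let $h=\lceil\log_2K\rceil$. By the first property,
$$\Pr\big[\max_Fd(J(F))\ge h\big]\le K^f\,3^h/h!=o(1/K).$$
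By (10), some demand has both $U_Q(d)\ge m/5$ and $U^*(d)\le h$.

Finally, $m\ge K^{\gamma/(f+1)}\ge K^{\varepsilon/(45f^2)}$ for $f\ge2$. The gap is at least $m/(5h)$, which exceeds $n^{\varepsilon/(50f^2)}$ for large $W$. ∎
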